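# Counting the Respondents Who Withhold: How Many Forms Does a Battery of List Experiments Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A list experiment paired with a direct question measures how often a sensitive behavior is concealed. When a survey contains $K$ such pairs, one can also ask what share of respondents withhold at least once. We show that what can be learned depends on the number of questionnaire forms, meaning distinct combinations of treatment and control lists. Point identification requires all $2^K$ forms. With $J$ control items per list, the logarithm of the number of forms needed to bound the share within a fixed margin has order $\min\{(KJ^2)^{1/3},K^{1/2}\}$, up to a factor of at most $\log K$. That factor disappears when $J\ge K^{1/4+\gamma}$ for a fixed $\gamma>0$. The lower bound applies to every design, even with an unlimited sample. We also treat other thresholds and margins, and we give small designs for a survey with five lists.

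## 1 Introduction

People who conceal one sensitive behavior from an interviewer may conceal others. If each of five questions is falsely denied by a tenth of the population, then anywhere from a tenth to a half of the population has given a false answer. At one extreme, misreporting is a trait of a small group. At the other, it is an ordinary reaction to particular topics.

For a single question, concealment can be measured with a list experiment (Miller 1984). Subjects report how many statements on a list apply to them, and the sensitive statement appears only on the lists of a random treatment group. Aronow, Coppock, Crawford, and Green (2015) add a direct question. They decompose prevalence into the share who confess and the share who withhold, and recover the latter from the list responses of those who answer "No." Their application gives every subject five direct questions and five independently randomized lists, so the questionnaire has 32 possible forms. They tabulate how the assignments cross, but analyze each list separately.

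We ask what this crossing can reveal and how much of it is necessary. Two forms, one with all treatment lists and one with all control lists, identify every marginal rate. Yet they may fail to distinguish a population in which everyone withholds once from one in which a single person in $K$ withholds on every question. Forms are costly when each must be printed, translated, or pretested, so it matters how many are needed to remove this ambiguity.

For lists of fixed length, the answer is $\exp(K^{1/3+o(1)})$. The requirement grows with the length of the lists until they have about $K^{1/4}$ control items, and then levels off at $\exp(\Theta(\sqrt K))$. With substantially fewer forms, there are two populations that differ widely in the share who withhold and give *exactly* the same distribution of responses on every form.

Methodological work on list experiments has concentrated on one sensitive item at a time. Imai (2011) and Blair and Imai (2012) develop regression methods and specification tests. Eady (2017) models who misreports, and Blair, Coppock, and Moor (2020) study the sample size needed to detect misreporting.

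The closest mathematical results come from two other literatures. Approximate inclusion–exclusion describes what low-order intersection probabilities reveal about a union or a threshold event (Linial and Nisan 1990; Kahn, Linial, and Samorodnitsky 1996; Sherstov 2008a; de Wolf 2008). Its lower bounds do not apply directly, because a form reveals an entire $K$-dimensional response distribution. Indeed, we show that short lists need far fewer forms than an analysis of the identified intersection probabilities would require. Noisy population recovery concerns binary responses perturbed by known noise, and has sample complexity $\exp(\Theta(K^{1/3}))$ (De, O'Donnell, and Servedio 2017; Polyanskiy, Suresh, and Wu 2017). We adapt its upper-bound argument to unknown control counts that may depend arbitrarily on the sensitive behaviors. Its lower bounds concern sampling error in an identified model, and give no information when the sample is unlimited.

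Our main contribution is a lower bound on the number of forms that survives unlimited sampling, even with one control item per list. To our knowledge, no such bound was previously available for approximate identification. We first characterize the worst-case width of the identified interval, then construct estimators and designs, and then show that the designs are nearly optimal. We close with the five-list survey of Aronow et al.

## 2 Setting and Identification

Subjects are drawn independently from a large population. Each has sensitive behaviors $X\in\{0,1\}^K$, direct answers $Y\in\{0,1\}^K$, and control counts $W\in\{0,\dots,J\}^K$, where $J\ge1$. A *form* is a vector $z\in\{0,1\}^K$, with $z_k=1$ if list $k$ includes its sensitive item. A subject receives form $Z$ and gives list responses $V$. The *design* $\mathcal Z$ is the set of forms used with positive probability. We apply the assumptions of Aronow et al. to the battery as a whole.

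**Assumption 1 (Monotonicity).** $Y_k\le X_k$ for every $k$.

**Assumption 2 (No Liars and No Design Effects).** $V_k=W_k+Z_kX_k$ for every $k$.

**Assumption 3 (Treatment Independence).** $(W,X,Y)$ is independent of $Z$.

These assumptions are maintained throughout, and the law of $(W,X,Y)$ is otherwise unrestricted. Let $H=X-Y$ indicate the questions on which the subject withholds. Writing $\circ$ for the coordinatewise product, we observe
$$U=V-Z\circ Y=W+Z\circ H .$$
Our target is $\theta=\mathrm E[\varphi(H)]$ for a function $\varphi:\{0,1\}^K\to[0,1]$. The leading case is $\varphi_t(h)=1\{\sum_kh_k\ge t\}$, which gives the share who withhold at least $t$ times.

Two populations are *equivalent* if they produce the same law of $(Y,V)$ under every form in $\mathcal Z$. A function of the subject's type $(w,h)$ is *observable* if it can be written as
$$F(w,h)=\sum_{z\in\mathcal Z}g_z(w+z\circ h)$$
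for some real functions $g_z$. For each pattern $y$ of direct answers, define
$$\rho_y=\min_{F\text{ observable}}\ \max_{w,\ h\le 1-y}|\varphi(h)-F(w,h)| .$$

**Lemma 1.** *Among equivalent pairs of populations with a given law of $Y$, the largest difference in $\theta$ is $2\,\mathrm E[\rho_Y]$.*

*Proof.* Let $F_y$ attain the minimum, with summands $g_{y,z}$. The quantity
$$\mathrm E[F_Y(W,H)]=\sum_z\mathrm E[g_{Y,z}(U)\mid Z=z]$$
is common to equivalent populations and lies within $\mathrm E[\rho_Y]$ of $\theta$. This gives the upper bound.

If $\rho_y>0$, linear programming duality gives a signed measure $\psi_y$ on the types with $h\le1-y$ that has $\ell_1$ norm one, annihilates every observable function, and integrates $\varphi$ to $\rho_y$. Constants are observable, so $2\psi_y^+$ and $2\psi_y^-$ are probability laws. Use them as the two conditional laws given $Y=y$, and use identical laws when $\rho_y=0$. The resulting populations are equivalent and attain the bound. ∎

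Write $\rho=\rho_0$ for the value when every direct answer is "No." Since $\rho_y\le\rho\le1/2$, the design determines $\theta$ to within $\pm\varepsilon$ in every population exactly when $\rho\le\varepsilon$. Let $M^*(\varepsilon)$ be the smallest number of forms in such a design.

Exact identification is elementary. Call a set $A$ of lists *crossed* if all $2^{|A|}$ treatment patterns on $A$ occur in the design. Expand $\varphi(h)=\sum_Ac_A\prod_{k\in A}h_k$.

**Lemma 2.** *We have $\rho=0$ if and only if every $A$ with $c_A\ne0$ is crossed.*

*Proof.* If $A$ is crossed, every term on the right of
$$\prod_{k\in A}h_k=\sum_{a\in\{0,1\}^A}(-1)^{|A|-|a|}\prod_{k\in A}(w_k+a_kh_k)\tag{1}$$
is observable. This proves sufficiency.

Suppose instead that the pattern $a$ never occurs on $A$. For $B\subseteq A$, let $w^B$ be the indicator of $\{k\in A\setminus B:a_k=0\}$. Each form differs from $a$ at some $k\in A$, and under that form the responses of type $(w^B,1_B)$ do not depend on whether $k\in B$. Hence
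$$\sum_{B\subseteq A}(-1)^{|A\setminus B|}F(w^B,1_B)=0$$
for every observable $F$. The same sum for $\varphi$ equals $c_A$, so $\rho\ge2^{-|A|}|c_A|$. ∎

For crossed $A$, identity (1) gives
$$\mathrm E\Big[\prod_{k\in A}H_k\Big]=\Pr[Y_A=0]\sum_{a}(-1)^{|A|-|a|}\,\mathrm E\Big[\prod_{k\in A}V_k\ \Big|\ Z_A=a,\,Y_A=0\Big].$$
When $A$ is a single list, this is the withholding term in the formula of Aronow et al. Because $\varphi_1=1-\prod_k(1-h_k)$ has degree $K$, point identification of the share who ever withhold requires all $2^K$ forms.

To see how badly two forms can do, let $w^{(k)}$ have ones in its first $k$ positions and zeros elsewhere, and consider two populations with $Y=0$ and $K$ equally common types.

- In the first, type $k$ has $W=w^{(k-1)}$ and withholds on question $k$ alone.
- In the second, one type has $W=0$ and withholds on every question. The others never withhold and have $W=w^{(1)},\dots,w^{(K-1)}$.

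In both, responses are uniform on $w^{(0)},\dots,w^{(K-1)}$ under the all-control form and on $w^{(1)},\dots,w^{(K)}$ under the all-treatment form. The shares who ever withhold are $1$ and $1/K$.

## 3 Estimation, Inference and Design

Lemma 1 supplies an estimator for any design. If form $z$ has probability $\pi_z$, put $T=g_{Y,Z}(U)/\pi_Z$. Then
$$\mathrm E[T-\rho_Y]\le\theta\le\mathrm E[T+\rho_Y].$$
Both endpoints are means of bounded observed variables. For a fixed design, a lower Wald limit for the first and an upper Wald limit for the second therefore give an asymptotically conservative interval.

To construct small designs, we need a result on polynomial approximation. For $f:\{0,1\}^N\to[0,1]$, let $e_D(f)$ be the least uniform error of a polynomial of degree at most $D$, and let $\deg_\delta(f)=\min\{D:e_D(f)\le\delta\}$. By Paturi (1992) and de Wolf (2008, Theorem 1), there is an absolute constant $c_0\in(0,1]$ such that the threshold function $f=1\{\sum_{i\le N}\xi_i\ge t\}$ satisfies
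$$c_0\le\frac{\deg_\delta(f)}{\sqrt{N\,(t+\log_2(1/\delta))}}\le\frac1{c_0}\qquad\text{for }1\le t\le N/2,\quad 2^{-N}\le\delta\le1/3.\tag{2}$$

For the target $\varphi_t$, with integer $t\ge1$, and a margin $0<\varepsilon\le1/6$, define
$$L=t+\log_2(1/\varepsilon),\qquad\Lambda_1=(KJ^2L^2)^{1/3},\qquad\Lambda=\min\{\Lambda_1,\sqrt{KL}\}.$$
Whenever these quantities appear we assume $L\le K/2$, so that $3<L\le\Lambda$. The letters $c$ and $C$ denote positive absolute constants. All four propositions below are proved in the Appendix.

**Proposition 1.** *There is a score $T(z,u)$ with $|T|\le e^{33\Lambda_1}$ such that, for every type $(w,h)$,*
$$\Big|2^{-K}\sum_{z\in\{0,1\}^K}T(z,w+z\circ h)-\varphi_t(h)\Big|\le\varepsilon/2 .$$

Suppose the lists are assigned by independent fair coins. By Hoeffding's inequality, the sample mean of $T(Z,U)$ is within $\varepsilon$ of $\theta$ with probability at least $0.95$ once there are $e^{C\Lambda_1}$ subjects. The next result shows that a comparable number of forms, fixed in advance, serves for all populations at once.

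**Proposition 2.** *For the target $\varphi_t$, $\log M^*(\varepsilon)\le C\Lambda$. For any target with $D=\deg_\varepsilon(\varphi)\ge1$,*
$$M^*(\varepsilon)\le\lceil2^DD\log(2K)\rceil .$$

Approximating $\varphi_t$ using only the products in (1) would require a crossed set of size at least $c_0\sqrt{KL}$, and hence at least $2^{c_0\sqrt{KL}}$ forms. When $\Lambda_1\ll\sqrt{KL}$, Proposition 2 does much better because it exploits the bounded range of the control counts.

## 4 The Number of Forms Required

The difficulty in proving a lower bound is that the functions $g_z$ are unrestricted. With an unlimited sample, a researcher may use enormous scores that cancel almost perfectly across forms. Our argument uses only the boundedness of their sum and the number of summands.

Say that $f:\{0,1\}^N\to[0,1]$ is *embedded in $\varphi$ with block length $b$* if there are $N$ disjoint blocks of $b$ lists, and fixed values of $h$ outside them, such that $\varphi(h)=f(\xi)$ whenever each block $i$ contains exactly $\xi_i\in\{0,1\}$ withheld items.

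**Proposition 3.** *Let $f$ be embedded in $\varphi$ with block length $b$. Consider any design with $M$ forms, and put*
$$d=\lfloor\log_2M\rfloor,\qquad\tau=b^{-1/2}\min\{1,\pi/(J+1)\}.$$
*Then, for every integer $D\ge0$,*
$$\rho\ \ge\ e_D(f)-\tau^{-d}\sum_{j=D+1}^N\binom Nj^{1/2}(3\tau)^j.\tag{3}$$

Taking $f=\varphi$, $b=1$, and $D=d$ makes the subtracted term vanish as $J\to\infty$. Together with Proposition 2, this settles the case of long lists for every target. If $D=\deg_\varepsilon(\varphi)\ge1$ and $J$ is sufficiently large, then
$$2^D\le M^*(\varepsilon)\le\lceil2^DD\log(2K)\rceil .$$

For short lists, we make $\tau$ small by hiding each withheld item at a random position in a long block. Balancing the length of the blocks against their number gives our main result.

**Proposition 4.** *For the target $\varphi_t$, let $\Gamma=\max\{1,J^2\sqrt{L/K}\}$. Then*
$$c\,\Lambda\,\frac{\log(2\Gamma)}{\log(2JK/L)}\ \le\ \log M^*(\varepsilon)\ \le\ C\Lambda .$$
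*In particular, $\log M^*(\varepsilon)\ge c\Lambda/\log K$ for every $J$. If $J\ge K^{1/4+\gamma}$ or $L\ge\gamma K$, then $\log M^*(\varepsilon)=\Theta(\Lambda)$, with constants depending only on $\gamma>0$.*

For the share who ever withhold, a fixed margin, and $J=\lceil K^\alpha\rceil$ with $\alpha\ge0$, this gives
$$\log M^*(\varepsilon)=K^{\min\{(1+2\alpha)/3,\ 1/2\}+o(1)}.$$
For the share who withhold on at least a quarter of the questions, $2^{\Theta(K)}$ forms are needed even when $J=1$.

Propositions 1 and 4 also show how little replication can substitute for variety when lists are short. With $J$, $t$, and $\varepsilon$ fixed, $\exp(O(K^{1/3}))$ randomly drawn forms suffice when each is given to one subject. Giving every form to infinitely many subjects can reduce this exponent by at most a factor of order $\log K$.

## 5 Application

The design of Aronow et al. gives positive probability to all 32 forms, so under Assumptions 1–3 it point identifies the share who ever withhold. Table 1 shows what four smaller designs would guarantee. Each crosses every set of $d$ lists. Among subjects who answer "No" to $m$ questions, Lemma 1 and (1) bound the width of the identified interval by twice the error of a degree-$d$ approximation to $1\{s=0\}$ on $\{0,\dots,m\}$.

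**Table 1: Upper Bounds on the Width of the Identified Interval, $K=5$**

| Forms | Treatment lists per form | $d$ | $m=2$ | $m=3$ | $m=4$ | $m=5$ | Study A rates |
|---|---|---|---|---|---|---|---|
| 2 | 0 or 5 | 1 | 1/2 | 2/3 | 3/4 | 4/5 | 0.68 |
| 6 | 1 or 5 | 2 | 0 | 1/4 | 1/3 | 4/9 | 0.28 |
| 10 | 1 or 4 | 3 | 0 | 0 | 1/8 | 1/5 | 0.091 |
| 16 | 0, 2, or 4 | 4 | 0 | 0 | 0 | 1/16 | 0.022 |

The error is zero when $m\le d$. For $d=1$ we use $(m+1-2s)/(2m)$, and for $d=m-1$ we use the polynomial interpolating $1\{s=0\}-2^{-m}(-1)^s$. For $(d,m)=(2,4)$, $(2,5)$, and $(3,5)$ we use, respectively,
$$\frac{(s-2)(s-3)-1}{6},\qquad\frac{(s-3)^2-2}{9},\qquad\frac{3(s-3)-(s-3)^3}{20}.$$

The last column treats the direct-question rates in their Study A as population values. The "No" rates are 0.344, 0.462, 0.898, 0.890, and 0.556, so $\mathrm E[m]=3.15$. The entries in the four rows are at most
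$$\frac{m+5}{12},\qquad\frac{4m}{45},\qquad\frac{3-Y_1-Y_2-Y_5}{15},\qquad\frac{1-Y_1}{16},$$
and taking expectations gives the column.

Direct questions thus have a second benefit in a battery. Besides reducing variance, each "Yes" removes a list from the set that must be crossed. These figures illustrate the designs only. They exclude sampling error, and the first placebo test of Aronow et al. rejects the assumptions for two of the lists in Study A.

## 6 Discussion

A battery of list experiments can reveal whether concealment is concentrated or widespread, without a model for the control items, provided that treatment assignments vary enough across lists. When forms are free, as in most web surveys, we recommend independent randomization. When they are costly, the designs in Table 1 retain much of its identifying power for five lists.

Three qualifications apply. First, for short lists our upper and lower bounds differ by a factor of order $\log K$ in the exponent. We have not determined whether either is sharp, and we have not optimized constants. Second, the lower bounds are worst-case statements. They use populations in which nobody confesses, so they also apply to targets defined by $X$ and to designs that choose the form after the direct answers. Particular populations can have much narrower intervals. Third, Assumption 2 excludes effects of one list's assignment on the response to another, which becomes harder to defend as a battery grows.

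## Appendix: Proofs

### Proof of Proposition 1

We estimate a generating function on a short arc of the unit circle and extrapolate from it. This is the approach taken in population recovery, where it rests on Borwein and Erdélyi (1997).

Fix $(w,h)$, put $s=\sum_kh_k$, and let $z$ be uniform. With $u=w+z\circ h$, the variables
$$\hat h_k=(2z_k-1)(2u_k-J)=h_k+(2z_k-1)(2w_k+h_k-J)$$
are independent, with means $h_k$ and variances at most $4J^2$. For $\zeta=e^{i\alpha}$, the product $\Pi(\zeta)=\prod_k\{1+(\zeta-1)\hat h_k\}$ therefore satisfies
$$\mathrm E\,\Pi(\zeta)=\zeta^s,\qquad\mathrm E|\Pi(\zeta)|^2=\prod_k\big(1+|\zeta-1|^2\,\mathrm{Var}\,\hat h_k\big)\le e^{4KJ^2\alpha^2}.\tag{4}$$

Let $\alpha_0=L/\Lambda_1\le1$, so that $KJ^2\alpha_0^2=\Lambda_1$. On the unit disk define
$$\Omega(\zeta)=\exp\Big\{\frac{14\Lambda_1}{2\pi}\int_{-\alpha_0}^{\alpha_0}\frac{e^{i\beta}+\zeta}{e^{i\beta}-\zeta}\,d\beta\Big\}.$$
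This function is bounded, analytic, and free of zeros. Its boundary modulus is $e^{14\Lambda_1}$ on the arc $|\alpha|<\alpha_0$ and $1$ off the closed arc. The Poisson kernel is at least $1/3$ on $|\zeta|=1/2$, so on that circle
$$|\Omega|\ge e^{14L/(3\pi)}\ge4^L\ge2^{L+3}.$$

Let $R$ be the Taylor polynomial of degree $t-1$ of $1/\{(1-\zeta)\Omega(\zeta)\}$. By Cauchy's estimate, its $j$th coefficient has modulus at most $2^{j-L-2}$. Hence $|R|\le2^{t-L-2}=\varepsilon/4$ on the unit circle. The first $t$ Taylor coefficients of $\Omega R$ equal one, so $G=\zeta^{1-t}\Omega R$ satisfies
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{is\alpha}G(e^{i\alpha})\,d\alpha=1\{s<t\}.$$

Now set
$$T_0=1-\mathrm{Re}\,\frac1{2\pi}\int_{-\alpha_0}^{\alpha_0}\Pi(e^{i\alpha})G(e^{i\alpha})\,d\alpha ,$$
which depends only on $(z,u)$. Since $|G|\le\varepsilon/4$ off the arc, $|\mathrm ET_0-\varphi_t(h)|\le\varepsilon/4$. By (4) and Minkowski's inequality,
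$$(\mathrm ET_0^2)^{1/2}\le1+(\varepsilon/4)e^{16\Lambda_1}\le e^{16\Lambda_1}.$$
Let $T$ be $T_0$ truncated at $\pm e^{33\Lambda_1}$. Truncation changes the mean by at most $e^{-33\Lambda_1}\mathrm ET_0^2\le e^{-L}\le2^{-L-1}\le\varepsilon/4$. ∎

### Proof of Proposition 2

Draw $M$ forms independently and uniformly.

The second claim is the usual random construction of a covering array (see Kleitman and Spencer 1973). The probability that some set of $D$ lists is not crossed is at most $(2K)^D(1-2^{-D})^M$, which is less than one when $M\ge2^DD\log(2K)$. If all these sets are crossed, (1) makes every polynomial of degree at most $D$ observable, so $\rho\le\varepsilon$. For $\varphi_t$, (2) then gives $\log M^*(\varepsilon)\le C\sqrt{KL}$.

Next, average $T(z,w+z\circ h)$ over the sampled forms. The result is an observable function. By Proposition 1, Hoeffding's inequality, and a union bound over types, it fails to approximate $\varphi_t$ uniformly within $\varepsilon$ with probability at most
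$$2(2J+2)^K\exp\big(-M\varepsilon^2e^{-66\Lambda_1}/8\big).$$
Since $\Lambda_1\ge\max\{L,(KJ^2)^{1/3}\}$, this is less than one for some $M\le e^{C\Lambda_1}$. ∎

### Proof of Proposition 3

We first show that a function with small support cannot have all its Fourier weight at high degrees. The lemma is an elementary relative of the reverse Bonami–Beckner inequality of Lovett and Zhang (2015), proved by halving the support in the spirit of Wigderson and Yehudayoff (2012). For $\lambda:\{-1,1\}^j\to\mathbb R$, write
$$\hat\lambda(B)=\sum_\sigma\lambda(\sigma)\prod_{k\in B}\sigma_k,\qquad\|\lambda\|_{(\tau)}^2=\sum_B\tau^{2|B|}\hat\lambda(B)^2,\qquad\|\lambda\|_1=\sum_\sigma|\lambda(\sigma)|.$$

**Lemma 3.** *If $0<\tau\le1$ and $\lambda$ has at most $M$ nonzero values, where $M\ge1$, then*
$$\|\lambda\|_{(\tau)}\ge3^{-j}\tau^{\lfloor\log_2M\rfloor}\|\lambda\|_1 .$$

*Proof.* We use induction on $j$, the case $j=0$ being immediate. Split $\lambda$ by its last coordinate into $\lambda_+$ and $\lambda_-$, where by symmetry $\lambda_-$ has the smaller support. Then
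$$\|\lambda\|_{(\tau)}^2=\|\lambda_++\lambda_-\|_{(\tau)}^2+\tau^2\|\lambda_+-\lambda_-\|_{(\tau)}^2 .$$
If $\|\lambda_-\|_1\le\|\lambda\|_1/3$, then $\|\lambda_++\lambda_-\|_1\ge\|\lambda\|_1/3$. This sum has at most $M$ nonzero values, and the induction hypothesis applied to it gives the claim.

Otherwise $\|\lambda_-\|_1>\|\lambda\|_1/3$, and so $M\ge2$. The parallelogram law gives $\|\lambda\|_{(\tau)}\ge\tau\|\lambda_-\|_{(\tau)}$. Apply the induction hypothesis to $\lambda_-$, which has at most $\lfloor M/2\rfloor$ nonzero values. ∎

We now turn an observable approximation of $\varphi$ into a low-degree approximation of $f$. Hiding each input of $f$ in a block is reminiscent of the pattern matrix method (Sherstov 2008b).

Subtracting $1/2$ from an optimal approximation gives an observable $F=\sum_zg_z(w+z\circ h)$ with $|F+1/2-\varphi|\le\rho$. Since $\rho\le1/2$, we have $|F|\le1$. Outside the blocks, fix $w=0$ and fix $h$ as in the embedding.

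*Step 1: One list.* For $-1\le w\le J$, let $x_w$ be proportional to $\sin\{\pi(w+1)/(J+1)\}$, with $\sum_w x_w^2=1$. Then $r(w)=x_w^2$ is a probability law on $\{0,\dots,J-1\}$. For $0\le w\le J$ put
$$q(w)=\frac{r(w-1)+r(w)}2,\qquad\nu(w)=\frac{r(w-1)-r(w)}2 .$$
Thus $q$ is a strictly positive probability law, $\nu$ has total mass zero, and $|\nu|\le q$. Also,
$$\sum_{w=0}^J\frac{\nu(w)^2}{q(w)}\le\sum_{w=0}^J(x_w-x_{w-1})^2=2-2\cos\frac\pi{J+1}.$$
Hence $\sum\nu^2/q\le\kappa$, where $\kappa=\min\{1,\pi^2/(J+1)^2\}=b\tau^2$.

Let $P_0$ be the law with $h=0$ and $w\sim q$, and let $P_1$ be the law with $h=1$ and $w\sim r$. Put $\eta=P_1-P_0$, and regard $\nu$ as a signed measure on types with $h=0$. Under control, $\eta$ induces the response measure $r-q=-\nu$. Under treatment it induces $r(\cdot-1)-q=\nu$. Therefore
$$\text{under assignment }z_k,\text{ the measures }\eta\text{ and }(2z_k-1)\nu\text{ induce the same response measure.}\tag{5}$$

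*Step 2: One block.* Let $P_{1,k}$, $\eta_k$, and $\nu_k$ be the product measures with $P_1$, $\eta$, and $\nu$, respectively, at position $k$ and $P_0$ at the other positions of the block. Put
$$Q_0=P_0^{\otimes b},\qquad Q_1=\frac1b\sum_kP_{1,k},\qquad Q=\frac{Q_0+Q_1}2 .$$
Write $\mu G$ for the integral of a function $G$ against a measure $\mu$. The densities $d\nu_k/dQ_0$ are orthogonal in $L^2(Q_0)$, with mean zero and squared norm at most $\kappa$. Bessel's inequality gives
$$\frac1\kappa\sum_k(\nu_kG)^2\le\mathrm{Var}_{Q_0}G .$$
Jensen's inequality gives
$$\frac1b\sum_k(\eta_kG)^2\le Q_1\big[(G-Q_0G)^2\big]=\mathrm{Var}_{Q_1}G+(Q_1G-Q_0G)^2 .$$
The two right-hand sides sum to at most $4\,\mathrm{Var}_QG$. It follows that
$$G\mapsto\Big(QG,\ \Big(\frac{\nu_kG}{2\sqrt\kappa}\Big)_k,\ \Big(\frac{\eta_kG}{2\sqrt b}\Big)_k\Big)\tag{6}$$
is a contraction from $L^2(Q)$ to Euclidean space.

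*Step 3: All blocks.* Let $A$ range over sets containing at most one list from each block. For $B\subseteq A$, let $I(A,B)$ be the integral of $F$ against the product measure that uses

- $\eta_k$ on the block of each $k\in B$,
- $\nu_k$ on the block of each $k\in A\setminus B$, and
- $Q$ on every other block.

The $N$th tensor power of (6) is again a contraction. Applying it to $F$ yields
$$\sum_A(4\kappa)^{-|A|}\sum_{B\subseteq A}\tau^{2|B|}I(A,B)^2\le1.\tag{7}$$

Fix $A$. By (5), the contribution of $g_z$ to $I(A,B)$ is its contribution to $I(A,\emptyset)$ multiplied by $\prod_{k\in B}(2z_k-1)$. Thus $I(A,B)=\hat\lambda(B)$ for a function $\lambda$ on $\{-1,1\}^A$ with at most $M$ nonzero values. This is the only place where the number of forms enters. Since $|\hat\lambda(A)|\le\|\lambda\|_1$, Lemma 3 and (7) give, for each $j$,
$$\sum_{|A|=j}I(A,A)^2\le\tau^{-2d}(36\kappa)^j.\tag{8}$$

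*Step 4: The polynomial.* Let $p(\xi)$ be the mean of $F+1/2$ under $Q_{\xi_1}\otimes\dots\otimes Q_{\xi_N}$. By the embedding, $|p-f|\le\rho$. On block $i$ we have $Q_{\xi_i}=Q+(2\xi_i-1)(2b)^{-1}\sum_k\eta_k$, so
$$p(\xi)=\frac12+\sum_A(2b)^{-|A|}I(A,A)\prod_{i:\ A\text{ meets block }i}(2\xi_i-1).$$
There are $\binom Njb^j$ sets $A$ of size $j$. By Cauchy–Schwarz and (8), their total contribution has absolute value at most
$$(2b)^{-j}\Big\{\binom Njb^j\Big\}^{1/2}\tau^{-d}(36\kappa)^{j/2}=\tau^{-d}\binom Nj^{1/2}(3\tau)^j .$$
Deleting the terms with $|A|>D$ leaves a polynomial of degree at most $D$. Its distance from $f$ is at least $e_D(f)$, which proves (3). ∎

### Proof of Proposition 4

The upper bound is in Proposition 2.

For the lower bound, first note that a single form cannot distinguish two suitably chosen types with $t-1$ and $t$ withheld items. Hence $M^*(\varepsilon)\ge2$. The ratio of logarithms in the statement is at most $2$, so the claim is immediate when $\Lambda$ is bounded by an absolute constant. We may therefore assume $c_1\Lambda\ge4$, where $c_1\le1/2$ is an absolute constant chosen so that
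$$\sqrt{3000\,c_1/c_0}\le2^{-3-1/c_0}.$$

Set
$$N=\lfloor c_1\Lambda^2/L\rfloor,\qquad b=\lfloor K/(2N)\rfloor,\qquad t'=\min\{t,\lfloor N/2\rfloor\},\qquad\delta=\max\{2\varepsilon,2^{-N}\}.$$
From $L\le\Lambda\le\sqrt{KL}$ we obtain
$$4\le N\le K/2,\qquad N\ge\frac{c_1\Lambda^2}{2L}\ge\frac{c_1L}2,\qquad b\ge\frac K{4N}.$$
The $N$ blocks leave at least $K/2\ge t$ lists unused. Fixing exactly $t-t'$ of these as withheld embeds $f=1\{\sum_{i\le N}\xi_i\ge t'\}$ in $\varphi_t$.

The quantity $t'+\log_2(1/\delta)$ either equals $L-1$ or is at least $N/2$. In both cases it is at least $c_1L/4$. Also, $N\ge\log_2(1/\delta)$. By (2), $D=\deg_\delta(f)$ therefore satisfies
$$D\ge c_0c_1\Lambda/3\qquad\text{and}\qquad D\ge c_0\log_2(1/\delta).\tag{9}$$

Take any design with $\rho\le\varepsilon\le\delta/2$. Since $e_{D-1}(f)>\delta$, Proposition 3 and the inequality $\binom Nj\le(eN/j)^j$ give
$$\frac\delta2<\tau^{-d}\sum_{j\ge D}\Big(\frac{9eN\tau^2}D\Big)^{j/2}.$$
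Now $\tau^2\le40N/(KJ^2)$ and $\Gamma=KJ^2L^2/\Lambda^3$. The first part of (9) yields
$$\frac{9eN\tau^2}D\le\frac{1000N^2}{KJ^2D}\le\frac{3000\,c_1}{c_0\Gamma}.$$
By the choice of $c_1$ and the second part of (9), the series is at most
$$2\big(2^{-3-1/c_0}\Gamma^{-1/2}\big)^D\le2\delta\,8^{-D}\Gamma^{-D/2}.$$
Consequently $\tau^{-d}>8^D\Gamma^{D/2}/4\ge(2\Gamma)^{D/2}$. On the other hand,
$$\tau^{-2}\le bJ^2\le\frac{KJ^2}{c_1L}\le(2JK/L)^C .$$
Taking logarithms gives $Cd\log(2JK/L)\ge D\log(2\Gamma)$, and (9) proves the lower bound.

It remains to bound the ratio $\log(2\Gamma)/\log(2JK/L)$ from below.

- If $J\le K$, it is at least $c/\log K$. If $J>K$, then $\Gamma\ge J$ and it is at least $1/2$.
- If $J\ge K^{1/4+\gamma}$, then $\Gamma\ge J^{8\gamma/(1+4\gamma)}$ and $2JK/L\le2J^5$.
- If $L\ge\gamma K$, then $\Gamma\ge\max\{1,J^2\sqrt\gamma\}$ and $2JK/L\le2J/\gamma$.

In the last two cases the ratio is at least a positive constant depending only on $\gamma$. ∎
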